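# Butterflies and Fences: A Tight Condition for the Structural Routability of Acyclic Networks with Pairwise Interference

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network with $n$ source-sink pairs is *structurally routable* if coding never outperforms multicommodity flow on it, whatever the channel capacities. This paper determines which directed acyclic two-pair networks have this property, when the sources are independent and only the channels are capacity-limited. They are exactly those containing no subdivision of the butterfly or of a member of an explicit infinite sequence of networks $\mathbf F_0,\mathbf F_1,\dots$, called *fences*. No member of this list can be omitted, and the coding advantage of $\mathbf F_r$ is exactly $1+1/(2r+2)$. The same criterion is exact for acyclic networks with any number of pairs, provided that the relation "source $i$ can reach sink $j$" has no cycle through three or more pairs. Within this class, structural routability can be decided in polynomial time.

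## 1 Introduction

Coding at the nodes of a network can deliver rates that routing cannot [1]. Nair [2] asked on which topologies this never happens, so that information may be treated as a fluid however the channels are dimensioned. He proposed a sufficient condition, downward dominance, and left open the problem of finding a tight one. Meng and Markopoulou [3] gave another sufficient condition, for unit-capacity networks, and showed that it is not necessary.

Two pairs already present a serious difficulty. The rate pair $(1,1)$ with integer capacities is well understood, and there coding is governed by two small networks, the butterfly and the grail [4, 5, 6]. For the rate pair $(1,2)$ there are partial results [7]. At general rates, however, the acyclic two-pair problem is as hard as the $n$-pairs problem, and neither linear codes nor Shannon-type inequalities determine its capacity region [8].

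This paper shows that the structural question nonetheless has an exact answer for acyclic two-pair networks, and more generally for acyclic networks with *pairwise interference* (Def. 2.3). The main result (Thm. 4.6) is that such a network is structurally routable iff it contains no butterfly and no *fence* (Def. 4.1). The smallest fence is the grail. The other fences appear to be new, and they show that no finite list of forbidden subdivisions can suffice. It also follows that if any code, linear or not, beats routing on such a topology, then a binary linear code does so for suitable capacities. Cyclic networks and unrestricted interference among three or more pairs are not covered.

Two other lines of work are close in spirit. Poremba and Shepherd [9] and Debgupta, Skutella and Warode [10] characterised the two-commodity topologies on which the cut condition guarantees a flow. The opening step below, which takes a dual length function and compares direct with crossed distances, has a counterpart in [10]. Cut bounds do not suffice for the present problem, however (Sect. 6.2). For undirected networks, where coding is now known to help [11], the graphs that are routable for all placements of terminals are characterised by finitely many forbidden minors [12].

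The proof replaces cut bounds by an alternating sum of conditional entropies (Sect. 5.3). This sum is subadditive, so it can be bounded separately on each part of a decomposition of the network (Sect. 5.4).

### 1.1 Notation and Basic Terminology

- $[i:j]$ denotes $\{i,\dots,j\}$, and $\equiv$ denotes congruence modulo 2.
- $\mathrm H$ and $\mathrm I$ denote entropy and mutual information. All random variables have finite alphabets.
- Paths are directed unless stated otherwise. *Disjoint* subgraphs have no common vertex.
- Every vertex reaches itself. A path *from* an arc starts at its head, and a path *to* an arc ends at its tail. Reachability between arcs and vertices is understood accordingly.
- A *subdivision* of a digraph replaces its arcs by internally disjoint paths.

## 2 Problem Formulation

An *$n$-pairs structure* $\Sigma$ is a finite acyclic digraph $(\mathbf V,\mathbf A)$, possibly with parallel arcs, with distinct sources $\sigma_1,\dots,\sigma_n$ and sinks $\tau_1,\dots,\tau_n$. Each source has one outgoing arc and no incoming arc, and each sink has one incoming arc and no outgoing arc. An *$i$-path* runs from $\sigma_i$ to $\tau_i$, and one is assumed to exist for each $i$. Vertices on no path from a source to a sink are discarded. Any subset of the pairs defines a structure in the same way.

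**Definition 2.1 (Code).** A *code* is a family of random variables $(S_\alpha)_{\alpha\in\mathbf A}$, called *signals*, such that the signals $X_i$ leaving the sources are mutually independent and every other signal is a function of those entering its tail. The signal entering $\tau_i$ is written $Y_i$. ◇

**Definition 2.2 (Structural Routability).** Let $R_i\ge0$ be rates and $c_\alpha\in(0,\infty]$ be arc capacities.

- $(R,c)$ is *achievable* if for every $\varepsilon>0$ there are a code and an integer $M\geq 1$ with $\mathrm I[X_i;Y_i]\ge M(R_i-\varepsilon)$ and $\mathrm H[S_\alpha]\le M(c_\alpha+\varepsilon)$ for all $i,\alpha$.
- $(R,c)$ is *routable* if the $i$-paths can be given nonnegative weights of total $R_i$, for each $i$, so that each arc $\alpha$ carries total weight at most $c_\alpha$.

$\Sigma$ is *structurally routable* if every achievable $(R,c)$ is routable. ◇

**Remarks:** This notion of achievability includes errorless block reconstruction, as in [2], and by Fano's inequality it includes vanishing error probability. The codes constructed below are errorless, so the main result is the same under each convention. Any arc may have finite capacity, and nodes are unconstrained.

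**Definition 2.3 (Pairwise Interference).** The *interference digraph* on $[1:n]$ has an arc $i\to j$, for $i\ne j$, whenever $\sigma_i$ reaches $\tau_j$. The structure has *pairwise interference* if this digraph has no cycle of length three or more. ◇

Every two-pair structure has pairwise interference.

## 3 Preliminary Notions

Given arc lengths $\ell_\alpha\ge0$, let $d(x,y)\in[0,\infty]$ be the distance from $x$ to $y$. For a code and an arc set $K$, write $\mathrm{cost}(K):=\sum_{\alpha\in K}\ell_\alpha\mathrm H[S_\alpha]$. Three known results are used.

1. *Flow duality* [13, 14]. $(R,c)$ is routable iff $\sum_\alpha\ell_\alpha c_\alpha\ge\sum_i d(\sigma_i,\tau_i)R_i$ for all nonnegative integer lengths, with $0\cdot\infty=0$.
2. *Slepian–Wolf coding* [15]. Given $M$ independent copies of $(X,W)$, the copies of $X$ can be recovered from those of $W$ and a function of the copies of $X$ of $M(\mathrm H[X|W]+\varepsilon)$ bits. The error probability tends to zero as $M\to\infty$.
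3. *Disjoint paths* [16]. For a fixed pattern digraph, it can be decided in polynomial time whether an acyclic digraph contains a subdivision of it with prescribed branch vertices.

The cut-set bound is needed in the following form.

**Lemma 3.1 (Cut-Set Bound).** *Let $\pi:\mathbf V\to\mathbb R$ increase by at most $\ell_\alpha$ along each arc $\alpha$. Then*
$$\mathrm{cost}(\mathbf A)\ge\sum_i\max\{\pi(\tau_i)-\pi(\sigma_i),0\}\,\mathrm I[X_i;Y_i].$$

*Proof.* Let $U=\{v:\pi(v)\le t\}$. The signals at sinks outside $U$ are functions of the signals leaving $U$ and the sources outside $U$. By independence, the signals leaving $U$ have entropy at least $\sum\mathrm I[X_i;Y_i]$, summed over the pairs with $\sigma_i\in U$, $\tau_i\notin U$. Integrate over $t$. ∎

## 4 Main Result

**Definition 4.1 (Butterfly and Fences).** The *butterfly* has the arcs
$$\sigma_i\to a_i,\quad a_i\to u,\quad u\to w,\quad w\to b_i,\quad a_i\to b_{3-i},\quad b_i\to\tau_i\qquad(i=1,2).$$
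For $r\ge0$, the *fence* $\mathbf F_r$ consists of the zigzag
$$p_0\to q_0\leftarrow p_1\to q_1\leftarrow\cdots\leftarrow p_r\to q_r,$$
the arcs $x_j=(u,p_j)$ and $z_j=(q_j,w)$ for $j\in[0:r]$, and the arcs
$$\sigma_1\to u,\quad\sigma_2\to a,\quad a\to u,\quad a\to q_r,\quad p_0\to b,\quad w\to b,\quad w\to\tau_1,\quad b\to\tau_2 .$$
A structure *contains* one of these networks if it has a subdivision of it as a subgraph, with two of its pairs, in either order, as terminals. It is *free* if it contains no butterfly and no fence. ◇

The next notions give tests for these obstructions. In Defs. 4.2–4.3 and Lemmas 4.4–4.5, $n=2$.

**Definition 4.2 (Core, Chains and Rails).** A *core vertex* is reachable from both sources and reaches both sinks. A *core arc* joins two core vertices, and $\mathbf C$ is the set of core arcs.

A *link at $v$* consists of a core arc entering $v$ and a core arc leaving $v$, and it leads from the first to the second. A *chain* is a sequence of core arcs in which consecutive arcs form a link, in either order.

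A *cross path* runs from $\sigma_i$ to $\tau_{3-i}$. It is an *$i$-rail* if it contains a core arc. ◇

A path between core vertices stays in the core. Cross paths from different sources can meet only in core vertices.

**Definition 4.3 (Markings and Switches).** A *marking* is a pair of disjoint subgraphs $\mathcal R_1,\mathcal R_2$, called *sides*, where $\mathcal R_i$ is a nonempty union of $i$-rails. Their vertices and arcs are *marked*.

An *entry* (*exit*) of $\mathcal R_i$ is a core vertex of $\mathcal R_i$ that no core arc of $\mathcal R_i$ enters (leaves). A *switch* is a link between two unmarked arcs at an entry or exit. ◇

The following observation is immediate.

**(O)** If a link at a vertex of $\mathcal R_i$ is not a switch, then each of its arcs either lies in $\mathcal R_i$ or is linked there to an arc of $\mathcal R_i$.

**Lemma 4.4 (Butterfly Test).** *$\Sigma$ contains a butterfly iff it has disjoint cross paths $Q_1,Q_2$, starting at $\sigma_1,\sigma_2$, and an arc $\alpha$ that for each $i$ lies on a cross path from $\sigma_i$ disjoint from $Q_{3-i}$.*

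*Proof.* In a butterfly, take $\alpha$ on the path from $u$ to $w$.

Conversely, shorten the $i$-th path through $\alpha$ so that it meets $Q_i$ only at its two ends. Merge the parts before $\alpha$ at their first common vertex, and the parts after $\alpha$ at their last common vertex. By acyclicity, the parts before $\alpha$ avoid those after it, and each $Q_i$ is left before it is rejoined. ∎

**Lemma 4.5 (Fence Test).** *$\Sigma$ contains a fence iff, for some marking, a chain without switches joins an arc of $\mathcal R_1$ to an arc of $\mathcal R_2$.*

*Proof.* In a fence, mark $\sigma_1up_0b\tau_2$ and $\sigma_2aq_rw\tau_1$ and follow the zigzag.

For the converse, take a shortest such chain. By (O), only its first and last links are at marked vertices. Hence there are a 1-rail $Q_1$, a disjoint 2-rail $Q_2$, and a chain from an arc $e$ of $Q_1$ to an arc $f$ of $Q_2$ whose links, except the first and last, are off both rails. Call such a chain a *bridge*.

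A bridge splits at its changes of direction into directed paths $P_1,\dots,P_m$, called *runs*. Run $P_j$ has end arcs $\gamma_{j-1}$ and $\gamma_j$, where $\gamma_0=e$ and $\gamma_m=f$. The upstream end arc of a run is its *top* and the downstream one is its *bottom*. Choose the rails and bridge with fewest runs and, subject to this, with fewest arcs in the bridge.

*Step 1: all runs cross in the same direction.* Extend $P_j$ arbitrarily backwards from its top, and forwards from its bottom, until a rail vertex is first met at each end. Suppose both vertices are on $Q_1$. Then $j<m$, and this detour gives a 1-rail $Q_1'$ that contains $P_j$ and is disjoint from $Q_2$.

Consider the last link of the bridge whose vertex $y$ is on $Q_1'$. It lies in a run $P_i$ with $i>j$, so $y$ is off both old rails. Let $\beta$ be the next arc of the bridge. If $\beta$ is linked at $y$ to a core arc of $Q_1'$, there is a bridge with fewer runs. Otherwise one of two cases holds.

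- *$\beta$ leaves $y$, and $y$ is the first core vertex of $Q_1'$.* Then $y$ lies on the backward extension from the top $\gamma_l$ of $P_j$, so $l\geq1$. Thus $\gamma_{i-1}$ reaches $\gamma_l$ off the rails, and $i-1>l$ by acyclicity. A single run from $\gamma_{i-1}$ to $\gamma_{l-1}$ can replace $P_l,\dots,P_{i-1}$.
- *$\beta$ enters $y$, and $y$ is the last core vertex of $Q_1'$.* The same argument applies to the bottom of $P_j$, with directions reversed.

Each case contradicts minimality, and $Q_2$ is treated symmetrically. So the two ends of every extension lie on different rails. Consecutive runs share a top or a bottom. After exchanging the pairs if necessary, every extension therefore goes from $Q_1$ to $Q_2$.

In particular, $e$ is a top and $f$ is a bottom. Name the tops $x_0=e,x_1,\dots,x_r$ and the bottoms $z_0,\dots,z_r=f$. The runs go from $x_j$ to $z_j$ and from $x_{j+1}$ to $z_j$. Let $p_j$ be the head of $x_j$ and $q_j$ the tail of $z_j$.

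*Step 2: common ends.* Let $u$ be the first core vertex of $Q_1$ and $w$ the last core vertex of $Q_2$. For $j\ge1$, the last rail vertex on a path from $\sigma_2$ to $x_j$ is a core vertex of $Q_1$. It must be $u$, since otherwise the arc of $Q_1$ entering it would start a bridge with fewer runs. This gives a path $A_j$ from $u$ to $p_j$ that ends with $x_j$ and is otherwise off the rails. Dually, for $j<r$ there is such a path $B_j$ from $q_j$ to $w$.

*Step 3: disjointness.* By minimality, $x_i$ reaches $z_j$ off the rails only if $j\in\{i-1,i\}$. Call the portion of a run between its top and bottom its *interior*.

If the interiors of two nonconsecutive runs met, each top would reach both bottoms, which is impossible. Consecutive interiors meet only in their common end $p_j$ or $q_j$, since otherwise that turn could be moved to shorten the bridge. It follows that each interior has at least one arc.

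Suppose an inner vertex of $A_j$ lies on an interior or on some $B_i$. Then another top reaches $x_j$, and hence both $z_{j-1}$ and $z_j$, which is impossible. If it lies on another $A_i$, the arc entering it can replace all the tops between $x_i$ and $x_j$ inclusive, giving fewer runs. The paths $B_j$ are treated dually.

Finally, take a path from $\sigma_2$ to $u$ and keep the part after its last vertex $a$ on $Q_2$. This part meets $Q_1$ only in $u$, and by acyclicity it avoids the other paths constructed. Dually, there is a path from $w$ to a vertex $b$ of $Q_1$. All these paths and the rails form a subdivision of $\mathbf F_r$. ∎

The main result can now be stated.

**Theorem 4.6 (Structural Routability ⇔ No Butterfly or Fence).** *Let $\Sigma$ be an acyclic $n$-pairs structure with pairwise interference, for instance any acyclic two-pair structure. The following are equivalent.*

*(a) $\Sigma$ is structurally routable.*

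*(b) $\Sigma$ contains no butterfly and no fence.*

*(c) For every code there is a multicommodity flow with rates $\mathrm I[X_i;Y_i]$ that loads each arc $\alpha$ by at most $\mathrm H[S_\alpha]$.*

*These conditions can be tested in polynomial time. If they fail, an errorless binary linear code beats routing for some capacities.*

## 5 Proof of Theorem 4.6

By flow duality, (c) says that every code and all nonnegative integer lengths satisfy
$$\mathrm{cost}(\mathbf A)\ \ge\ \sum_i d(\sigma_i,\tau_i)\,\mathrm I[X_i;Y_i].\tag{1}$$
Dividing by $M$ and letting $\varepsilon\to0$ shows that (c) implies (a). Sect. 5.1 shows that (a) implies (b). Sects. 5.2–5.5 prove (1) for free two-pair structures, and Sect. 5.6 extends it to $n$ pairs.

### 5.1 Necessity

On $\mathbf F_r$, let $X_1=(\xi_0,\dots,\xi_r)$ and $X_2=\eta$ consist of independent uniform bits, with addition modulo 2. Send $\xi_j+\eta$ on $x_j$. For $j<r$, vertex $q_j$ adds its inputs and sends $\xi_j+\xi_{j+1}$. Vertex $q_r$ receives $\eta$ from $a$ and sends $\xi_r$. Then $w$ recovers $X_1$, and $b$ recovers $\eta$ from $\xi_0$ and $\xi_0+\eta$.

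In a structure containing $\mathbf F_r$, assign capacities and lengths as follows.

- One arc of each subdivided $x_j$ and $z_j$ has capacity 1 and length 1.
- The other arcs of the subdivision have capacity $r+1$ and length 0.
- All remaining arcs have capacity $\varepsilon$ and length 2.

The two distances are then at least 2 and 1. Routing the rates $(r+1,1)$ would require $2r+2+2\varepsilon|\mathbf A|\ge2r+3$, which fails for small $\varepsilon$. The butterfly is treated in the same way, with the sum of two bits sent from $u$ to $w$ [1].

### 5.2 Reduction to Extreme Lengths

Until Sect. 5.6, $\Sigma$ is a free two-pair structure with a fixed code. Write $\delta_i(v)=d(\sigma_i,v)$ and $d_{ij}=d(\sigma_i,\tau_j)$.

The vectors $(\ell,d_1,d_2)\ge0$ for which every $i$-path has length at least $d_i$ form a pointed rational polyhedral cone. It suffices to prove $\mathrm{cost}(\mathbf A)\ge\sum_i d_i\mathrm I[X_i;Y_i]$ on an extreme ray, scaled to have coprime integer entries. If $d_2=0$, use Lemma 3.1 with $\pi=\min\{\delta_1,d_1\}$, and similarly if $d_1=0$. So assume $d_1,d_2>0$.

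Call an $i$-path *tight* if its length is $d_i$. Extremality gives:

**(E)** Let $(\ell',d_1',d_2')$ be an integer vector such that $\ell'$ vanishes wherever $\ell$ does and each tight $i$-path has $\ell'$-length $d_i'$. Then it is an integer multiple of $(\ell,d_1,d_2)$.

In particular $d_i=d_{ii}$, and every arc of positive length lies on a tight path. Call such an arc *shared* if it lies on tight paths of both pairs.

Integer-valued functions $\varphi_1,\varphi_2$ yield a vector as in (E) whenever the increments of $\varphi_1\circ\delta_1$ and $\varphi_2\circ\delta_2$ agree on shared arcs. Namely, let $\ell'$ be the increment of $\varphi_i\circ\delta_i$ on arcs of tight $i$-paths and zero elsewhere, with $d_i'=\varphi_i(d_i)-\varphi_i(0)$.

Put $\Delta=d_1+d_2-d_{12}-d_{21}$. If $\Delta\le0$, choose a real $t$ with $d_1-d_{21}\le t\le d_{12}-d_2$ and use Lemma 3.1 with $\pi=\min\{\delta_1,t+\delta_2\}$. So assume $\Delta>0$, and put $h_0=d_{12}-d_2$.

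**Lemma 5.1.** *Every shared arc lies on a shortest cross path, and $\Delta=1$.*

Here and below, a cross path is *shortest* if it has minimum length between its own ends.

*Proof.* The function $h=\delta_1-\delta_2$ is nondecreasing along shortest paths from $\sigma_1$ and nonincreasing along shortest paths from $\sigma_2$. Shortest cross paths $Q_1,Q_2$ therefore lie in $\{h\le h_0\}$ and $\{h\ge h_0+\Delta\}$ respectively.

At both ends of a shared arc, $h$ has the same value in $[h_0,h_0+\Delta]$. Suppose this value is interior. Exchanging the final parts of the two tight paths through the arc then gives cross paths as in Lemma 4.4, a contradiction. So the value is $h_0$ or $h_0+\Delta$, which is the first claim.

Consequently (E) applies with $\varphi_1(s)=\lceil s/\Delta\rceil$ and $\varphi_2(s)=\lceil(s+h_0)/\Delta\rceil$. As $d_1'>0$, it gives $d_i\le d_i'\le\lceil d_i/\Delta\rceil$ for both $i$. If $\Delta\ge2$, this forces $d_1=d_2=1$, $\Delta=2$ and $h_0=-1$. But then $d_2'=0$, a contradiction. ∎

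The two pairs can now be placed on one time axis. Define $\theta(\sigma_1),\theta(\sigma_2)$ so that the smaller is 0 and $\theta(\sigma_2)-\theta(\sigma_1)=2h_0+1$. Set
$$\theta(\tau_i):=\theta(\sigma_i)+2d_i-1=\theta(\sigma_j)+2d_{ji}\quad(j=3-i),\qquad N:=\max_i\theta(\tau_i).$$
The *stages* of pair $i$ are the $d_i$ integers $\theta(\sigma_i)+1,\theta(\sigma_i)+3,\dots,\theta(\tau_i)$. An *$i$-time* is an integer with the parity of $\theta(\sigma_i)$. For each vertex $v$, and each arc $\alpha$ with tail $\alpha^-$ and head $\alpha^+$, put
$$\theta^+(v)=\min_i\{\theta(\sigma_i)+2\delta_i(v)\},\qquad\theta^-(v)=\max_i\{\theta(\tau_i)-2d(v,\tau_i)\},$$
$$\mathrm{end}(\alpha)=\theta^-(\alpha^+),\qquad\mathrm{beg}(\alpha)=\mathrm{end}(\alpha)-2\ell_\alpha .$$

Shortest cross paths and their arcs are called *critical*. At a vertex $v$ of a critical path from $\sigma_i$, the functions $\theta^\pm$ have a common value $\theta(v)$, which is an $i$-time. The triangle inequality gives the following facts.

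- **(T1)** $\mathrm{beg}(\alpha)\le\theta^-(\alpha^-)\le\theta^+(\alpha^-)$, with equality throughout iff $\alpha$ is critical.
- **(T2)** If $\ell_\alpha>0$ then $\theta^+(\alpha^-)\le\mathrm{beg}(\alpha)+1$, because $\alpha$ is on a tight path.
- **(T3)** If every path from $v$ to $\tau_2$ meets a critical 2-rail, then $\theta^-(v)$ is a 2-time. If every path from $\sigma_1$ to $v$ meets one, then $\theta^+(v)$ is a 2-time.

**Lemma 5.2.** *The sources have times $0$ and $1$, and the sinks have times $N-1$ and $N$, in some order. Suppose critical $i$-rails exist. If they all have the same first core vertex, its time is $\theta(\sigma_i)$. If they all have the same last core vertex, its time is $\theta(\tau_{3-i})$.*

*Proof.* Fix $k\in[1:N-1]$. Let $\varphi_i(s)$ count the stages of pair $i$ not exceeding $\min\{k,\theta(\sigma_i)+2s\}$. Then $0<d_1'+d_2'<d_1+d_2$, so by (E) the two increments differ on some shared arc.

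Let that arc run from time $t$ to time $t'$. Every integer in $(t,t']$ is a stage, and the two increments count the odd and the even integers of $(t,t']$ not exceeding $k$. Hence $t<k<t'$ and $t\equiv t'\not\equiv k$.

Taking $k=1$ and $k=N-1$ gives shared arcs starting at 0 and ending at $N$, which proves the first claim. If $N\ge3$, taking $k=2$ and $k=N-2$ gives shared arcs starting at 1 and ending at $N-1$. Shared arcs are critical core arcs, so the other claims follow. If $N=2$, every critical path with odd times lies entirely at time 1. ∎

### 5.3 An Alternating Entropy Sum

An arc is *$i$-pure* if its tail is reachable from $\sigma_i$ only. An arc that is neither pure nor core reaches just one sink $\tau_i$ and is called *$i$-terminal*.

Put $F_k^i=X_i$ for $0\le k\le\theta(\sigma_i)$. For larger $k$, let $F^i_k$ consist of the signals on $i$-pure arcs with $\theta^+(\alpha^-)<k\le\theta^+(\alpha^-)+2\ell_\alpha$. Write $F_k=(F_k^1,F_k^2)$.

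By induction along the digraph, $F_k^i$ determines the signal on every $i$-pure arc with $\theta^+(\alpha^-)+2\ell_\alpha\ge k$. In particular $F_{k+1}^i$ is a function of $F_k^i$, and $F_0$ determines all signals. Also $F^i_{k-1}=F^i_k$ when $k\geq1$ is an $i$-time.

For $K\subseteq\mathbf C$, let $K_k$ consist of the signals on arcs of $K$ with $\mathrm{end}(\alpha)\ge k$. This tuple is empty for $k>N$. Define
$$y_k(W)=\sum_{m=1}^k(-1)^{k-m}\mathrm H[W|F_m],\qquad\Lambda_t(K)=\sum_{k=1}^t y_k(K_k),\qquad\Lambda=\Lambda_N.$$
For any function $W$ of the sources,
$$y_k(W)=\sum_{1\le m\le k,\ m\equiv k}\mathrm I[W;F_{m-1}|F_m].\tag{2}$$

**Lemma 5.3.** *If $\Lambda(\mathbf C)\le\mathrm{cost}(\mathbf C)$, then (1) holds.*

*Proof.* Let $k$ be a stage of pair $i$, and let $j=3-i$. Let $G_k$ consist of the signals on $i$-terminal arcs with $\mathrm{beg}(\alpha)<k\le\mathrm{end}(\alpha)$.

Every arc with $\theta(\tau_i)-2d(\alpha^+,\tau_i)\ge k$ carries a function of $(F_k,\mathbf C_k,G_k)$. For core arcs this is immediate, and for pure arcs it follows from (T1). For terminal arcs not counted in $G_k$ it follows by induction along the digraph. Hence
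$$\mathrm I[X_i;Y_i]\le\mathrm H[F_k^i]+\mathrm H[G_k]+\mathrm I[X_i;\mathbf C_k|F_k].$$
By the chain rule,
$$\mathrm I[X_i;\mathbf C_k|F_k]=\sum_{1\le m\le k,\ m\equiv k}\mathrm I[F^i_{m-1};\mathbf C_k|F^i_m,F^j_k].$$
The sources are independent, so replacing $F_k^j$ by $F_m^j$ cannot decrease a summand. By (2), the sum is at most $y_k(\mathbf C_k)$. Now add over all stages of both pairs. Each pure or terminal arc is counted at most $\ell_\alpha$ times. ∎

Exchanging the order of summation gives $\Lambda=\sum_{m\ge1}\lambda_m$, where
$$\lambda_m(K):=\sum_{k\ge m}(-1)^{k-m}\mathrm H[K_k|F_m]=\sum_{k\ge m,\ k\equiv m}\mathrm H[K_k|K_{k+1},F_m].\tag{3}$$
The next lemma uses only that $F_0$ determines all signals and that each $F_m$ determines $F_{m+1}$.

**Lemma 5.4.** *Let $K,U,J\subseteq\mathbf C$ and $k,m,t\ge0$.*

*(i) Both $y_k(K_k)+y_{k+1}(K_{k+1})$ and $\lambda_k(K)+\lambda_{k+1}(K)$ are at most $\mathrm H[K_k|F_{k+1}]$. Hence $\Lambda_t(K)\le\sum_k\mathrm H[K_k|F_{k+1}]$, summed over the $k\in[0:t]$ of either one parity.*

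*(ii) $\lambda_m(U\cup J)\le\lambda_m(U)+\lambda_m(J)$.*

*(iii) If $V$ is a subtuple of $U_t$, then*
$$\Lambda_{t+1}(U\cup J)\le\Lambda_{t+1}(U)+\mathrm H[J_{t+1}|F_{t+1}]+\sum_{0\le k<t,\ k\not\equiv t}\mathrm H[J_k|V,F_{k+1}].$$

*Proof.* By (2), $0\le y_k(W)\le y_k(W,W')\le y_k(W)+\mathrm H[W'|F_k]$. Also $y_k(W)+y_{k+1}(W)=\mathrm H[W|F_{k+1}]$. These facts give the first bound in (i). For the second, weaken $F_k$ to $F_{k+1}$ in the last form of (3) and add.

For (ii), the numbers $\mathrm I[U_k;J_k|F_m]$ are nonnegative and nonincreasing in $k$. Their alternating sum from $k=m$ is therefore nonnegative.

For (iii), first remove $J_{t+1}$ from the term $k=t+1$, at a cost of at most $\mathrm H[J_{t+1}|F_{t+1}]$. For $m\le k\le t$,
$$\mathrm H[U_k,J_k|F_m]=\mathrm H[U_k|F_m]+\mathrm H[J_k|V,F_m]-\mathrm I[U_k;J_k|V,F_m].$$
The mutual informations are discarded as in (ii). The middle terms sum to $\Lambda_t(J)$ computed with $(V,F_m)$ in place of $F_m$, and (i) applies to this. ∎

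To bound these entropies, put
$$c_k(K)=\sum_{\alpha\in K:\ \mathrm{beg}(\alpha)<k\le\mathrm{end}(\alpha)}\mathrm H[S_\alpha].$$
The sum of $c_k(K)$ over the $k$ of one parity is at most $\mathrm{cost}(K)$. A link into an arc $\beta$ is *$k$-active* if $\mathrm{beg}(\beta)\ge k$. By (T1):

**(T4)** The vertex $v$ of a $k$-active link into $\beta$ has $\theta^+(v)\ge k$. Equality requires $\beta$ to be critical with $\mathrm{beg}(\beta)=k$.

**Lemma 5.5.** *Suppose every $k$-active link into $K$ comes from $K$ or from an arc whose signal is in the tuple $V$. Then $\mathrm H[K_k|V,F_k]\le c_k(K)$. If also no critical arc of $K$ has $\mathrm{beg}=k$, then $\mathrm H[K_k|V,F_{k+1}]\le c_k(K)$.*

*Proof.* An arc $\beta$ that contributes to $K_k$ but not to $c_k(K)$ has $\mathrm{beg}(\beta)\ge k$. Its core inputs lie in $K_k$ or $V$. By (T1), its pure inputs are determined by $F_k$, and by $F_{k+1}$ under the extra hypothesis. By induction along the digraph, $K_k$ is a function of the conditioning variables and the signals counted in $c_k(K)$. ∎

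If there is no critical $i$-rail for some $i$, then Lemmas 5.4(i) and 5.5, applied at the $i$-times, give $\Lambda(\mathbf C)\le\mathrm{cost}(\mathbf C)$. So assume that critical rails of both types exist.

### 5.4 Structure of the Core

Critical rails of opposite types are disjoint, by parity. Extend them to a maximal marking $(\mathcal R_1,\mathcal R_2)$. A *rail of $\mathcal R_i$* means any $i$-rail contained in it.

Extend an unmarked core arc backwards and forwards until marked vertices are first met. By maximality these lie on opposite sides, for every choice of extension. Each unmarked core arc is thus either a *12-arc*, leading from $\mathcal R_1$ to $\mathcal R_2$, or a *21-arc*. Arcs linked at an unmarked vertex are of the same kind.

A *component* of a set of core arcs is a maximal subset connected by chains. A *class* is a maximal subset connected by chains without switches. Lemma 4.5 has two consequences.

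- **(F1)** A class that meets $\mathcal R_2$ contains no arc of $\mathcal R_1$. By (O), any link involving one of its arcs at a vertex of $\mathcal R_1$ is a switch.
- **(F2)** Given disjoint rails of opposite types, no core arc of one reaches a core arc of the other. Otherwise a subpath between the rails would give a bridge.

Each statement in this subsection also holds with the sides exchanged. Each also has a *dual*, obtained by reversing all arcs and exchanging $\sigma_1\leftrightarrow\tau_2$ and $\sigma_2\leftrightarrow\tau_1$. This exchanges entries with exits. It preserves freeness, since a reversed butterfly or fence is again a butterfly or fence.

**Lemma 5.6.** *Let a core arc $g$ enter an entry $v$ of $\mathcal R_2$. On any path from $\sigma_2$ through $g$, the last marked vertex before $v$ is an entry of $\mathcal R_1$ that no core arc enters. Consequently no marked core arc reaches $v$.*

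*Proof.* As $g$ is a 12-arc, that vertex is a core vertex $x$ of $\mathcal R_1$. Suppose a core arc $\alpha$ enters $x$. A path from $\sigma_1$ through $\alpha$, continued from $x$ within $\mathcal R_1$, is a 1-rail. It is disjoint from any rail of $\mathcal R_2$ through $v$, because $v$ is the first core vertex of that rail. Since $\alpha$ reaches $v$, this contradicts (F2). ∎

An entry or exit is *special* if it carries a switch and some rail of its side avoids it. An entry that lies on all rails of its side is the only entry of that side, and likewise for exits.

Let $v$ be a special entry of $\mathcal R_2$. The following objects are associated with it.

- Any switch at $v$ extends to a 1-rail $Q^v$ that meets $\mathcal R_2$ only in $v$. To obtain it, extend towards $\sigma_2$ and $\tau_1$ until $\mathcal R_1$ is met, then continue within $\mathcal R_1$. The first and last core vertices of $Q^v$ lie in $\mathcal R_1$.
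- $\mathcal R_2^v$ is the union of the rails of $\mathcal R_2$ that avoid $v$. Thus $(Q^v,\mathcal R_2^v)$ is a marking.
- The *spur* of $v$ is the set of core arcs of $\mathcal R_2$ reachable from $v$. By (F2) applied with $Q^v$, every rail of $\mathcal R_2$ through a spur arc contains $v$.

**Lemma 5.7.** *If $\mathcal R_2$ has a special entry $v$, then all its rails have the same last core vertex $w$. Every path from a core arc of $\mathcal R_2$ to $\tau_2$ contains $w$.*

*Proof.* Let $Q$ and $Q'$ be rails of $\mathcal R_2$ that respectively contain and avoid $v$, with last core vertices $w$ and $w'$. Let $P$ be a rail of $\mathcal R_1$.

Let $f$ be a core arc of $Q$. The path to $f$ along $Q^v$ and then $Q$ avoids $Q'$, since otherwise splicing would give a rail through $f$ that avoids $v$. By Lemma 4.4 for $P,Q'$, every path from $f$ to $\tau_2$ meets $Q'$. It does so at a core vertex reachable from $v$, which can only be $w'$. In particular $w$ reaches $w'$.

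Let $f'$ be a core arc of $Q'$. Every path from $\sigma_1$ to $f'$ avoids $Q$, since $f'$ is not in the spur. By Lemma 4.4 for $P,Q$, every path from $f'$ to $\tau_2$ meets $Q$ in a core vertex. Hence $w'$ reaches $w$, and so $w=w'$.

By Lemma 5.6, the meeting vertex just found is not $v$. It is therefore the head of a spur arc, and the rest of the path contains $w$. ∎

**Lemma 5.8 (Decomposition).** *Suppose some entry is special. Then there is a set $Z$ of unmarked core arcs, possibly empty, with two properties.*

*First, all links between $Z$ and $\mathbf C\setminus Z$ lead into $Z$ at a single vertex, which is the last core vertex of all rails of one side.*

*Second, for each component $K$ of $\mathbf C\setminus Z$, the sides can be labelled so that the arcs of $K$ in $\mathcal R_2$ are covered by disjoint sets $J_v\subseteq K$. These* blocks *are indexed by entries $v$ of $\mathcal R_2$ and satisfy:*

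1. *$J_v$ has no arc of $\mathcal R_1$, and every rail of $\mathcal R_2$ through an arc of $J_v$ contains $v$.*
2. *No link leads into $J_v$ from outside, and all links from $J_v$ to $K\setminus J_v$ are at $v$.*
3. *Every path from an arc of $J_v$ to $\tau_2$ contains $v$ or a vertex common to all rails of $\mathcal R_2$.*

*Proof.* Suppose $\mathcal R_2$ has a special entry, and let $w$ be as in Lemma 5.7. Then $w$ is the only exit of $\mathcal R_2$, and a 21-arc can leave $\mathcal R_2$ only at $w$ or at an entry. Moreover, every entry that carries a switch is special. For $\mathcal R_2$ this holds because distinct entries lie on distinct rails. For $\mathcal R_1$ it holds because Lemma 5.6 supplies an entry with no switch.

*The set $Z$.* By the dual of Lemma 5.6, at most one side has a unique exit with outgoing core arcs. If no side with special entries has one, put $Z=\emptyset$. Otherwise label that side 2. Let $Z$ consist of the arcs joined to a core arc leaving $w$ by chains whose links are all at unmarked vertices. These are 21-arcs, and they lie in a class that meets $\mathcal R_2$.

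No arc of $Z$ has a link at a vertex of $\mathcal R_1$. By (F1), that vertex would have to be an exit with an outgoing core arc, which the dual of Lemma 5.6 forbids.

Nor has an arc of $Z$ a link at an entry $v$ of $\mathcal R_2$. That link would be a switch, and a chain through $Z$ to $w$ would contradict Lemma 4.5 for $(Q^v,\mathcal R_2^v)$. This proves the first property.

*Labelling a component.* Suppose $K$ has switches at entries of both sides. By Lemma 5.6, the entry of $\mathcal R_2$ is reached through 12-arcs, ending with the incoming arc of its switch, from a vertex of $\mathcal R_1$ with no incoming core arc. Extend this path back to $\sigma_2$, and forwards within $\mathcal R_2$, to obtain a 2-rail. Construct a 1-rail symmetrically.

The core parts of these two rails are disjoint, so the rails are disjoint. There are no links at their first core vertices, and $K$ has none at their last core vertices. As $K$ meets both rails, this contradicts Lemma 4.5.

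The sides can therefore be labelled so that $\mathcal R_2$ has a special entry and $K$ has no switch at an entry of $\mathcal R_1$.

*Blocks.* Let $J$ be a class of $K$ that meets $\mathcal R_2$. The component $K$ has no link at $w$, and any link into a 21-arc at an entry is a switch. Together with (F1), this shows that $J$ consists of 12-arcs and arcs of $\mathcal R_2$.

A 12-arc leaving a non-entry of $\mathcal R_1$ is linked to an arc of $\mathcal R_1$. So the arcs of $J$ have no links at all at vertices of $\mathcal R_1$. All links between $J$ and $K\setminus J$ are thus switches leading out of $J$ at entries of $\mathcal R_2$.

If there is no such link, then $K=J$ avoids $\mathcal R_1$. After relabelling, no blocks are needed. Otherwise every such class $J$ has a switch at a special entry $v$, and it is taken as $J_v$.

Suppose $J_v$ contains an arc of $\mathcal R_2$ outside the spur of $v$. Then it contains a chain from $Q^v$ to $\mathcal R_2^v$ with no switch of the original marking, and with no link at $w$ or in $\mathcal R_1$. The only exit of $\mathcal R_2^v$ is $w$. Its entries meet no spur arc, so they are entries of $\mathcal R_2$ with the same incident marked core arcs. The chain thus has no switch for $(Q^v,\mathcal R_2^v)$ either, contradicting Lemma 4.5.

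This proves property 1. It also shows that $v$ is unique, giving property 2.

For property 3, a path from a 12-arc of $J_v$ to $\tau_2$ stays in $J_v$ until it meets $\mathcal R_2$. It does so at $w$, at $v$, or at the head of a spur arc. Lemma 5.7 covers the last case, and also the arcs of $J_v$ in $\mathcal R_2$. ∎

### 5.5 Sufficiency for Two Pairs

By Lemma 5.3, it remains to show that $\Lambda(\mathbf C)\le\mathrm{cost}(\mathbf C)$. There are three cases.

#### 1st Case: No Entry or Exit Is Special

Every switch is now at an entry or exit common to all rails of its side. By the dual of Lemma 5.6, the sides can be labelled so that no switch is at an exit of $\mathcal R_1$.

Let $J$ be the union of the classes that meet $\mathcal R_2$, and let $U=\mathbf C\setminus J$. Then $J$ avoids $\mathcal R_1$ and $U$ avoids $\mathcal R_2$. Links from $J$ to $U$ occur only at a common entry of $\mathcal R_2$. Links from $U$ to $J$ occur only at a common entry of $\mathcal R_1$ or a common exit of $\mathcal R_2$.

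By Lemma 5.2 and (T4), a link between $U$ and $J$ at a common entry of $\mathcal R_i$ is not $k$-active for any $i$-time $k\ge0$. Lemmas 5.4(i) and 5.5 at the 2-times thus give $\Lambda(U)\le\mathrm{cost}(U)$.

Put $t=\theta(\tau_1)\ge N-1$. Let $V$ consist of the signals of $U$ entering the common exit of $\mathcal R_2$, if there is one. That exit has time $t$, so its links are not $(t+1)$-active. Lemma 5.4(iii), with Lemma 5.5 at the 1-times, gives $\Lambda(\mathbf C)\le\Lambda(U)+\mathrm{cost}(J)$, as required.

#### 2nd Case: Some Entry Is Special

Take $Z$ from Lemma 5.8. It has no critical arcs. If it is nonempty, it is fed by other core arcs only at one vertex, of time $t\ge N-1$. Lemmas 5.4(iii) and 5.5 give
$$\Lambda(\mathbf C)\le\Lambda(\mathbf C\setminus Z)+\mathrm{cost}(Z).$$
By Lemma 5.4(ii), it suffices to treat one component $K$ of $\mathbf C\setminus Z$.

Call a block $J_v$ *timed* if $v$ lies on a critical 2-rail. Fix a 2-time $m\ge0$. Let $J$ be the union of the timed blocks with $\theta(v)\le m$, and let $U=K\setminus J$.

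By property 3 and (T3), every arc of $J$ ends at a 2-time, so $\lambda_{m+1}(J)=0$ by (3). By property 2 and Lemma 5.5,
$$\lambda_m(J)\le\mathrm H[J_m|F_m]\le c_m(J).$$
By property 1, no critical arc of $U$ has $\mathrm{beg}=m$. By (T4), no link from $J$ to $U$ is then $m$-active. Hence
$$\lambda_m(U)+\lambda_{m+1}(U)\le\mathrm H[U_m|F_{m+1}]\le c_m(U).$$
Lemma 5.4(ii) now yields $\lambda_m(K)+\lambda_{m+1}(K)\le c_m(K)$. Summing over the 2-times gives $\Lambda(K)\le\mathrm{cost}(K)$.

#### 3rd Case: Some Exit Is Special

Use the dual of Lemma 5.8. No link now leads into $Z$ from outside, and links lead out of it only at a vertex $u$ with $\theta(u)\in\{0,1\}$. Let primes denote quantities computed with $(F_1,Z_0)$ in place of $F_1$. Then
$$\lambda_1(\mathbf C)-\lambda_1'(\mathbf C\setminus Z)=\sum_{k\ge1}(-1)^{k-1}\mathrm I[\mathbf C_k;Z_0|F_1]\le\mathrm H[Z_0|F_1]\le c_0(Z).$$
Also $\sum_{m\ge2}\lambda_m(Z)\le c_2(Z)+c_4(Z)+\cdots$. With Lemma 5.4(ii), this gives
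$$\Lambda(\mathbf C)\le\Lambda'(\mathbf C\setminus Z)+\mathrm{cost}(Z).$$
Keep the enlarged $F_1$ and drop the primes. The signals entering $u$ from $Z$ are determined by $F_k$ for $k\le\theta(u)$, just as pure inputs are. Links from $Z$ may therefore be ignored in Lemma 5.5.

Let $K$ be a component of $\mathbf C\setminus Z$. Its blocks $J_v$ are indexed by exits of $\mathcal R_2$. No link leads out of $J_v$, and links from $K\setminus J_v$ enter it only at $v$.

For a 2-time $t\ge0$, let $K^t$ be $K$ without the timed blocks having $\theta(v)\ge t$, and let $J^t=K^{t+2}\setminus K^t$. Apply Lemma 5.4(iii) to $K^t$ and $J^t$, with $V$ the signals of $K^t$ linked into $J^t$. As $J^t$ avoids $\mathcal R_1$, Lemma 5.5 bounds the added terms.

No link leads from $K\setminus K^t$ into $K^t$, and no critical arc of $K^t$ has $\mathrm{beg}=t$. So Lemmas 5.4(i) and 5.5 give $\Lambda_{t+1}(K^t)\le\Lambda_{t-1}(K^t)+c_t(K^t)$. Together,
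$$\Lambda_{t+1}(K^{t+2})\le\Lambda_{t-1}(K^t)+c_t(K^t)+\sum_{0\le k\le t+1,\ k\not\equiv t}c_k(J^t).$$
Summing over the 2-times $t$ telescopes to a bound on $\Lambda(K)$.

In this bound, an arc outside the timed blocks is counted only at 2-times, hence at most $\ell_\alpha$ times. An arc $\alpha\in J^t$ is counted at those integers
$$\dots,\ t-1,\ t+1,\ t+2,\ t+4,\ \dots$$
that lie in $(\mathrm{beg}(\alpha),\mathrm{end}(\alpha)]$. There are more than $\ell_\alpha$ of these only if $\ell_\alpha>0$ and $\mathrm{end}(\alpha)$ is a 2-time of at least $t+2$.

By the dual of property 3 and (T3), $\theta^+(\alpha^-)$ is a 2-time. By (T1) and (T2), such an arc would lie on a critical 2-rail. By property 1, the last core vertex of that rail would be the exit indexing its block, so $\mathrm{end}(\alpha)\le t$. This is a contradiction.

Thus $\Lambda(K)\le\mathrm{cost}(K)$, and (1) is proved for two pairs. ∎

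### 5.6 Sufficiency for $n$ Pairs

Let $\Sigma$ be free, with pairwise interference. Paths of pairs in different strong components of the interference digraph share no arc. Conditioning on the sources outside one strong component cannot decrease $\mathrm I[X_i;Y_i]$ within it, nor increase any entropy. By averaging flows over the values of those sources, it suffices to prove (c) for one strong component.

A single pair is covered by Lemma 3.1. So assume that $n\ge2$ and that the interference digraph is a tree with each edge directed both ways.

Let $A_i$ be the set of vertices reachable from $\sigma_i$ only. Of the vertices in no such set, let $B_i$ contain those that reach $\tau_i$ only. Any other vertex is reachable from at least two sources and reaches at least two sinks. Because the interference digraph is a tree, both index sets equal one edge $\{i,j\}$. Such a vertex lies in the core of pairs $i,j$, whose vertices and arcs are denoted $V^{ij}$ and $\mathbf C^{ij}$.

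Fix integer lengths and put $d_i=d(\sigma_i,\tau_i)$. Subdivide each arc into three, placing its length on the middle part. Arcs between different sets of this partition then have length zero. For $t\in[1:d_i]$, let $W^i_t=\{v\in B_i:d(v,\tau_i)\le d_i-t\}$, and define three tuples of signals:

- $E^i_t$, on the arcs within $A_i$ from distance less than $t$ to distance at least $t$ from $\sigma_i$;
- $G^i_t$, on the arcs from $B_i\setminus W_t^i$ into $W^i_t$;
- $O^{ij}_t$, for each neighbour $j$ of $i$, on the arcs from $A_j\cup V^{ij}$ into $W^i_t$.

These determine $Y_i$. Each $O^{ij}_t$ is a function of $(X_i,X_j)$, so for different $j$ they are conditionally independent given $X_i$. Hence
$$\mathrm I[X_i;Y_i]\le\mathrm H[E^i_t]+\mathrm H[G^i_t]+\sum_j\mathrm I[X_i;O^{ij}_t|E^i_t].$$
Summing over $i$ and $t$ counts each arc within $A_i$ or $B_i$ at most $\ell_\alpha$ times. So (1) follows once it is shown, for each edge $\{i,j\}$, that
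$$\sum_{t=1}^{d_i}\mathrm I[X_i;O^{ij}_t|E^i_t]+\sum_{t=1}^{d_j}\mathrm I[X_j;O^{ji}_t|E^j_t]\le\mathrm{cost}(\mathbf C^{ij}).\tag{4}$$

Build a two-pair structure $\Sigma'$ around the core $(V^{ij},\mathbf C^{ij})$. Perform the following steps for $i$, and symmetrically for $j$.

1. Replace $A_i$ and $B_i$ by paths $a^i_0\cdots a^i_{d_i}$ and $b^i_0\cdots b^i_{d_i}$ with unit-length arcs.
2. Add zero-length arcs $\sigma_i\to a^i_0$, $b^i_{d_i}\to\tau_i$ and $a^i_t\to b^i_t$ for all $t$.
3. Give each arc from $v\in A_i$ to $V^{ij}\cup B_j$ the new tail $a^i_t$, where $t=\min\{d(\sigma_i,v),d_i\}$.
4. Replace each arc from $V^{ij}\cup A_j$ to $v\in B_i$ by copies entering all $b^i_t$ with $t\le\max\{0,d_i-d(v,\tau_i)\}$.

The two source-sink distances in $\Sigma'$ are $d_i$ and $d_j$, and the core is unchanged. Every cross path of $\Sigma'$ has a counterpart in $\Sigma$ with the same, possibly empty, core part. The tests in Lemmas 4.4 and 4.5 depend only on core parts, so $\Sigma'$ is free.

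Run $M$ independent copies of the code on $\Sigma'$, with $E^i_0=X_i$. The arcs $a^i_{t-1}\to a^i_t$ and $a^i_t\to b^i_t$ carry $E^i_t$. Thus $b^i_0$ knows $X_i$, and $b^i_t$ knows $(E^i_t,O^{ij}_t)$. Let $b^i_{t-1}$ send $b^i_t$ a Slepian–Wolf description of its estimate of $X_i$, at rate $\mathrm H[X_i|E^i_t,O^{ij}_t]+\varepsilon$. Both sinks then decode with vanishing error probability.

Apply the two-pair inequality (1) to $\Sigma'$, divide by $M$, and let $M\to\infty$ and $\varepsilon\to0$. Since
$$\mathrm H[X_i]-\mathrm H[E^i_t]-\mathrm H[X_i|E^i_t,O^{ij}_t]=\mathrm I[X_i;O^{ij}_t|E^i_t],$$
the result is (4). ∎

### 5.7 Recognition

Consider each two pairs in turn. The butterfly is a fixed pattern, so it can be detected by [16].

For fences, the proof of Lemma 4.5 shows that it suffices to consider markings consisting of two single rails. Their switches depend only on the first and last core arcs of the two rails.

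For each choice of these four arcs, check that they can be joined to the appropriate terminals through non-core vertices. Then use [16] to test for two disjoint core paths with those end arcs. A graph search decides whether a chain without switches joins the rails. This takes polynomial time and completes the proof of Theorem 4.6. ∎

## 6 Examples

### 6.1 The Fences

The *coding advantage* of a structure is the least $\rho$ such that $(R,\rho c)$ is routable whenever $(R,c)$ is achievable.

**Corollary 6.1.** *$\mathbf F_r$ contains no butterfly and no other fence. Its coding advantage is exactly $1+1/(2r+2)$.*

*Proof.* Let $\gamma$ be one of the $2r+2$ arcs $x_j,z_j$. Form $\mathbf F_r^\gamma$ by duplicating $\gamma$ together with its end $p_j$ or $q_j$. Each copy of that vertex keeps one of its two other arcs.

In $\mathbf F_r$ and in each $\mathbf F_r^\gamma$, the only disjoint cross paths are $Q_1=\sigma_1up_0b\tau_2$ and $Q_2=\sigma_2aq_rw\tau_1$. The only arcs leaving $Q_2$ are $a\to u$ and $w\to b$. This excludes a butterfly. It also excludes a fence with the pairs exchanged, which needs three branch vertices on $Q_2$.

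Any other fence needs an undirected path from $p_0$ to $q_r$ that otherwise avoids $Q_1\cup Q_2$. In $\mathbf F_r$ the only such path is the whole zigzag, which proves the first claim. In $\mathbf F_r^\gamma$ there is none, so $\mathbf F_r^\gamma$ is structurally routable.

Any code on $\mathbf F_r$ runs on $\mathbf F_r^\gamma$. Achievable rates can therefore be routed in $\mathbf F_r$ once the capacity of $\gamma$ alone is doubled. Averaging over $\gamma$ gives $\rho\le1+1/(2r+2)$. The code of Sect. 5.1 gives equality. ∎

Thus no finite list of forbidden subdivisions characterises structural routability, even for acyclic two-pair networks. The coding advantages of such topologies also accumulate at 1. By contrast, their flow-cut gaps are always 1 or 2 [10].

### 6.2 A Routable Network Beyond Edge-Cut Bounds

Take unit-capacity arcs $u\to u'$, $v\to v'$, $a\to p$ and $q\to b$, together with the infinite-capacity arcs
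$$\sigma_1\to a\to u,\quad\sigma_2\to a',\quad a'\to u,\quad a'\to v,\quad p\to v,\quad p\to q,$$
$$u'\to q,\quad v'\to b\to\tau_1,\quad u'\to b',\quad v'\to b'\to\tau_2.$$
The only core arcs are $u\to u'$ and $v\to v'$. They are not linked, and every cross path uses one of them, so the structure is free.

Each 1-path uses two unit arcs and each 2-path uses one. Theorem 4.6 therefore gives $2R_1+R_2\le4$, which excludes $(R_1,R_2)=(2,1)$. Yet an arc set separating either pair has capacity at least 2, and one separating both has capacity at least 3. An inequality of the same form is proved by hand for the crossfire network in [8].

### 6.3 Three Interfering Pairs

Consider the standard index coding network in which three pairs pass through one bottleneck arc, and each source also has a private route to the next sink in cyclic order. For any two pairs, the bottleneck is the only core arc, and all cross paths from one of the two sources use it. The structure is therefore free.

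However, the two bits $X_1+X_2$ and $X_2+X_3$ on the bottleneck serve all three sinks, whereas routing needs three bits. The hypothesis of pairwise interference thus cannot be dropped from Theorem 4.6.

## 7 Conclusion

For acyclic networks with pairwise interference, and so for all acyclic two-pair networks, structural routability is equivalent to the absence of the butterfly and the fences. On these free topologies the capacity region is given by the multicommodity flow linear program, for every choice of capacities.

Two questions are left open here. The first is to find the obstructions for cyclic two-pair networks, where the path-splicing arguments above no longer apply. The second is to determine how far the interference hypothesis can be relaxed while keeping an explicit list of obstructions.

## References

1. R. Ahlswede, N. Cai, S.-Y. R. Li, R. W. Yeung: Network information flow. IEEE Trans. Inf. Theory 46 (2000).
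2. G. N. Nair: Structural routability of $n$-pairs information networks. In: Information and Control in Networks, Springer (2014). arXiv:1108.6260.
3. C. Meng, A. Markopoulou: On routing-optimal networks for multiple unicasts. Proc. IEEE ISIT (2014). arXiv:1401.8244.
4. C.-C. Wang, N. B. Shroff: Pairwise intersession network coding on directed networks. IEEE Trans. Inf. Theory 56 (2010).
5. S. Shenvi, B. K. Dey: A simple necessary and sufficient condition for the double unicast problem. arXiv:0909.5268.
6. K. Cai, K. B. Letaief, P. Fan, R. Feng: On the solvability of 2-pair unicast networks: a cut-based characterization. arXiv:1007.0465.
7. W. Song, R. Feng, K. Cai, J. Zhang: Network coding for two-unicast with rate (1,2). Proc. IEEE ISIT (2012).
8. S. Kamath, V. Anantharam, D. Tse, C.-C. Wang: The two-unicast problem. arXiv:1506.01105.
9. J. Poremba, F. B. Shepherd: Cut-sufficient directed 2-commodity multiflow topologies. Math. Program. 210 (2025).
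10. S. Debgupta, M. Skutella, P. Warode: Cut conditions, integrality, and obstructions for directed multiflows. arXiv:2611.12330.
11. X. Zhang, B. Li, Z. Li: Network coding can beat routing in undirected multiple-unicast networks. arXiv:2610.09367.
12. A graph minor characterization of coding advantage in undirected multiple-unicast networks. arXiv:2612.33547.
13. M. Iri: On an extension of the maximum-flow minimum-cut theorem to multicommodity flows. J. Oper. Res. Soc. Japan 13 (1971).
14. K. Onaga, O. Kakusho: On feasibility conditions of multicommodity flows in networks. IEEE Trans. Circuit Theory 18 (1971).
15. D. Slepian, J. K. Wolf: Noiseless coding of correlated information sources. IEEE Trans. Inf. Theory 19 (1973).
16. S. Fortune, J. Hopcroft, J. Wyllie: The directed subgraph homeomorphism problem. Theor. Comput. Sci. 10 (1980).
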